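\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\cR{\mathcal R}
\def\bz{{\bf z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{\textbf{Data piling and the exact error of large-margin learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine, up to constant factors, the worst-case misclassification error of regularized large-margin classifiers trained on $m$ points separable with margin $\gamma$. One formula gives the expected error for every convex nonincreasing loss and every regularization parameter. For all the usual losses it also holds with high probability, with the optimal dependence on the confidence. It follows that a loss can be tuned to the minimax rate $1/(m\gamma^2)$ if and only if it can be tuned to reproduce the data piling of the support vector machine. Distance-weighted discrimination and the large-margin unified machines with tail $t^{-q}$, which avoid data piling, have the exact rate $(m\gamma^2)^{-(q+1)/(q+2)}$. In $\RR^d$, with no margin assumption, their error is of order $(d/m)\log(m/d)$. So, unlike the support vector machine, they are not optimal PAC learners.
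\end{abstract}

\section{Introduction}
In high dimension the support vector machine (SVM) tends to give many training points exactly the same margin. Marron, Todd and Ahn \cite{MTA} called this \emph{data piling}, argued that it harms generalization, and introduced distance-weighted discrimination (DWD) to avoid it. The large-margin unified machines (LUMs) of Liu, Zhang and Wu \cite{LZW} contain both methods. As a step towards an error analysis of this family, Fan and Xiang \cite{FX} proved comparison theorems, which bound the excess misclassification error in terms of the excess LUM risk. Such theorems only lead to upper bounds, so they cannot decide whether avoiding data piling helps or hurts. In this paper we settle the distribution-free form of this question for separable data, by computing the worst-case misclassification error itself.

Let $X$ be the unit ball of a separable Hilbert space of dimension $d\leq\infty$, which covers kernel methods, and let $Y=\{-1,1\}$. A sample $\bz=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a probability measure $P$ on $X\times Y$. The misclassification error of a vector $w$ is
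$$\cR(w)=P\{\hbox{sgn}\ip{w}{x}\neq y\},\qquad \hbox{where } \hbox{sgn}(0)=1.$$
We write $P\in\mathcal P_\gamma$ if some unit vector $u$ satisfies $y\ip{u}{x}\geq\gamma$ almost surely.

\begin{defi}
Let $V:\RR\to[0,\infty]$ be convex, nonincreasing, lower semicontinuous and not identically $\infty$. Let $g$ be minus its right derivative, with $g=\infty$ where $V=\infty$. We call $V$ a margin loss if $g(0)>0$. It is $L$-regular, for some $L\geq1$, if in addition
$$g(Lt)\leq g(t)/2\qquad\hbox{whenever } g(t)<g(0)/2.$$
\end{defi}
The machine with margin loss $V$ and cost parameter $C>0$ is
\begin{equation}\label{machine}
w_{\bz,C}=\arg\min_w\Big\{\frac12\|w\|^2+C\sum_{i=1}^mV(y_i\ip{w}{x_i})\Big\}.
\end{equation}
The LUM loss with parameters $0\leq p<\infty$ and $0<q<\infty$ is
$$V(t)=1-t\ \ \hbox{ for } t<\frac p{1+p},\qquad V(t)=\frac1{1+p}\Big(\frac q{(1+p)t-p+q}\Big)^q\ \ \hbox{ for } t\geq\frac p{1+p}.$$
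The choice $p=q=1$ is DWD. The limit $p=\infty$ is the hinge loss, and the limit $q=\infty$ has an exponential tail. Hard-margin DWD \cite{MTA,WZ} minimizes $\sum_i(y_i\ip{w}{x_i})^{-q}$ over separating unit vectors. By homogeneity, it is the direction of \eqref{machine} for the loss
$$V_q(t)=t^{-q}\ \hbox{ for } t>0,\qquad V_q(t)=\infty\ \hbox{ for } t\leq0.$$
The hard-margin SVM corresponds to $V=0$ on $[1,\infty)$ and $V=\infty$ elsewhere.

All these losses are $3$-regular, as are the logistic and exponential losses. For instance, on the tail of the LUM loss we have $g(t)=(1+\tau)^{-q-1}$ with $\tau=((1+p)t-p)/q$. Tripling $t$ at least triples $\tau$, and $(1+3\tau)/(1+\tau)\geq\min\{2,1+\tau\}$.

The error of \eqref{machine} turns out to depend on the loss only through the scalar function
$$\rho(s)=\arg\min_{t\in\RR}\{t^2/2+sV(t)\}>0,\qquad s>0.$$
Define
\begin{equation}\label{kappa}
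\kappa=\max_{\gamma\leq\beta\leq1}\kappa_\beta,\qquad \kappa_\beta=\frac{\rho(Cm\beta^2)}{\beta\gamma\,\rho(C)}.
\end{equation}

\begin{thm}\label{thm1}
Let $V$ be a margin loss, $C>0$, $m\geq1$, $0<\gamma\leq\frac13$ and $0<\delta\leq\frac12$.

(1) For every $P\in\mathcal P_\gamma$ we have $\EE\,\cR(w_{\bz,C})\leq2\kappa/m$. If $V$ is $L$-regular, then with probability at least $1-\delta$,
\begin{equation}\label{upper}
\cR(w_{\bz,C})\leq c_L\,\frac{\kappa+\log(1/\delta)}m,
\end{equation}
where $c_L$ depends only on $L$.

(2) If $d\geq\min\{m,\kappa\}+2$, there is $P\in\mathcal P_\gamma$ such that, with probability at least $\delta$,
\begin{equation}\label{lower}
\cR(w_{\bz,C})\geq c\,\min\Big\{1,\frac{\kappa+\log(1/\delta)}m\Big\},
\end{equation}
where $c>0$ is an absolute constant.
\end{thm}

Taking $\delta=\frac12$ shows that the worst-case expected error is of order $\min\{1,\kappa/m\}$ for every margin loss. The table below evaluates $\kappa/m$ when $n:=m\gamma^2\geq\max\{1,1/C\}$. In each row $\rho(s)/\sqrt s$ is nonincreasing on $[1,\infty)$ up to a constant, so $\kappa$ is of order $\kappa_\gamma$. For the LUM losses the implied constants depend on $p$ and $q$.
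\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
loss & order of $\rho(s)$ & order of $\kappa/m$\\
\hline
hard-margin SVM & $1$ & $n^{-1}$\\
hinge & $\min\{s,1\}$ & $(n\min\{C,1\})^{-1}$\\
logistic; LUM, $p<q=\infty$ & $\log(1+s)$ & $n^{-1}\log(1+Cn)/\log(1+C)$\\
LUM, $p,q<\infty$ & $\min\{s,s^{1/(q+2)}\}$ & $(n\min\{C,1\})^{-(q+1)/(q+2)}$\\
hard-margin DWD & $(qs)^{1/(q+2)}$ & $n^{-(q+1)/(q+2)}$\\
\hline
\end{tabular}
\end{center}

The formula can be read in terms of data piling. Suppose that the vectors $y_ix_i$ are $M$ copies of a unit vector $e_1$ and one copy of an orthogonal unit vector $e_2$. The machine gives them the margins $\rho(CM)$ and $\rho(C)$, whereas the hard-margin SVM piles all of them at one margin. Now
$$\frac{\kappa_\gamma}m=\frac1{n}\cdot\frac{\rho(Cn)}{\rho(C)},$$
and $1/n$ is the minimax rate over $\mathcal P_\gamma$ in high dimension \cite{VC,HK19}. Thus in every row of the table, the error is the minimax rate multiplied by the factor by which the machine fails to pile these points.

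\begin{defi}
A margin loss $V$ piles if $\inf_{C>0}\rho(CM)/\rho(C)=1$ for every $M\geq1$.
\end{defi}

\begin{thm}\label{thm2}
Let $V$ be a margin loss.

(1) If $V$ piles, there is a sequence $(C_j)$ such that $w_{\bz,C_j}/\rho(C_j)$ converges to the hard-margin SVM solution on every separable sample. Along this sequence $\kappa\to\gamma^{-2}$ for all $m$ and $\gamma$.

(2) If $V$ does not pile, there are $c_V,\theta>0$ with the following property. Whenever $\gamma\leq\frac13$, $m\gamma^2\geq1$ and $d\geq m+2$, there is $P\in\mathcal P_\gamma$ such that, with probability at least $\frac12$,
\begin{equation}\label{oracle}
\inf_{C>0}\cR(w_{\bz,C})\geq c_V\,(m\gamma^2)^{-1+\theta}.
\end{equation}
The loss $V_q$ and the LUM losses with $p,q<\infty$ do not pile, and for them $\theta=1/(q+2)$.
\end{thm}

The bound \eqref{oracle} applies to every way of choosing $C$, even one that knows $P$. For the LUM losses it is attained by every $C\geq1$, according to Theorem \ref{thm1}. In particular, the number of observations that DWD needs in high dimension to guarantee a small error $\varepsilon$ with confidence $1-\delta$ is of order
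$$\frac1{\gamma^2\varepsilon^{3/2}}+\frac{\log(1/\delta)}{\varepsilon},$$
while for the SVM the first term is $1/(\gamma^2\varepsilon)$.

We next drop the margin assumption and fix the dimension. Every rule that returns a separating hyperplane has expected error $O(\frac dm\log\frac md)$ \cite{BEHW}, and the hard-margin SVM attains the optimal order $d/m$ \cite{VC,BHMZ}. We show that DWD is as bad as any separating rule can be.

\begin{thm}\label{thm3}
Let $V$ be $V_q$ or a LUM loss with $p,q<\infty$. If $d\geq5$ and $m\geq8d$, there is a finitely supported $P$, separable by a hyperplane through the origin, such that
$$\EE\,\inf_{C>0}\cR(w_{\bz,C})\geq c\,\frac dm\log\frac md,$$
where $c>0$ is an absolute constant.
\end{thm}

\section{Proof of Main Theorems}
Write $a_i=y_ix_i$. On a separable sample some $w$ has all its margins in the interior of the domain of $V$. Hence the sum rule for subdifferentials applies, and the solution of \eqref{machine} satisfies
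\begin{equation}\label{kkt}
w=\sum_i\alpha_ia_i,\qquad 0\leq\alpha_i\in-C\,\partial V(r_i),\qquad r_i=\ip{w}{a_i}.
\end{equation}
Likewise $\rho(s)/s\in-\partial V(\rho(s))$. By monotonicity of $\partial V$, the function $\rho(s)$ is nondecreasing and $\rho(s)/s$ is nonincreasing. Thus $\rho$ is continuous, $\kappa$ is nondecreasing in $m$, $\kappa/m$ is nonincreasing in $m$, and $\kappa\geq\kappa_1\geq1$.

Replace $V$ by $t\mapsto C\,V(\rho(C)t)/\rho(C)^2$ and $C$ by $1$. This divides the solution by $\rho(C)$, replaces $\rho(s)$ by $\rho(Cs)/\rho(C)$, and preserves $\kappa_\beta$ and $L$-regularity. We call the new problem \emph{normalized}. It has $C=1$ and $1\in-\partial V(1)$, so that $g(0)\geq1$ and
\begin{equation}\label{threshold}
r_i<1\ \Longrightarrow\ \alpha_i\geq1,\qquad\qquad r_i>1\ \Longrightarrow\ \alpha_i\leq1.
\end{equation}

We shall compare nested samples. Let $S\subset T$ be index sets, with solutions $(w^*,\alpha^*)$ and $(w,\alpha)$ of \eqref{kkt}. For $i\in T$ put $r_i^*=\ip{w^*}{a_i}$ and $G_i=r_i-r_i^*$. Subtracting the two expansions and taking the inner product with $w-w^*$ gives
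\begin{equation}\label{identity}
\|w-w^*\|^2+\sum_{i\in S}(\alpha_i^*-\alpha_i)G_i=\sum_{i\in T\setminus S}\alpha_iG_i.
\end{equation}
Every term on the left is nonnegative, by monotonicity of $\partial V$.

\begin{lem}\label{mass}
In a normalized problem with at most $m$ points separable with margin $\gamma\in(0,1]$, we have $\sum_i\alpha_i\leq2\kappa$.
\end{lem}
\begin{proof}
Let $W=\|w\|$. Since $\gamma\sum_i\alpha_i\leq\ip{w}{u}\leq W$, it suffices to show that $W\leq2\gamma\kappa$, and we may assume $W>0$. In the sum $W^2=\sum_i\alpha_ir_i$, the terms with $r_i\leq\gamma W/2$ contribute at most $W^2/2$. Hence some $i$ has $r_i>\gamma W/2$ and $\alpha_ir_i\geq W^2/(2m)$. For $\beta=\max\{\gamma,r_i/W\}\in[\gamma,1]$ this gives
$$\beta W/2<r_i\leq\beta W,\qquad m\beta^2\alpha_i\geq\beta W/2.$$
Either $\rho(m\beta^2)\geq r_i$, or monotonicity of $\partial V$ yields $\rho(m\beta^2)\geq m\beta^2\alpha_i$. In both cases $\rho(m\beta^2)\geq\beta W/2$, that is, $W\leq2\gamma\kappa_\beta$.
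\end{proof}

The next lemma is the main step towards \eqref{upper}. Its bound does not depend on the number of points.

\begin{lem}\label{count}
Consider a normalized problem with an $L$-regular loss and a finite separable family $(a_i)_{i\in I}$ in $X$. For each $T\subset I$ fix a solution $(w_T,\alpha^T)$ of \eqref{kkt} on $T$. Suppose that $\sum_i\alpha_i^T\leq K$ for all $T$, where $K\geq1$ is an integer. Call $J\subset I$ bad if $|J|=K$ and $\ip{w_{I\setminus J}}{a_i}\leq0$ for every $i\in J$. Then there are at most $A^K$ bad sets, where $A=e^{24}(150L)^3$.
\end{lem}
\begin{proof}
We construct one random search that outputs each bad set with probability at least $A^{-K}$. Gaussian vectors are taken in the span of the $a_i$.

\emph{The blind search.} Its state consists of sets $U\subset T\subset I$, an integer $\ell$ and a vector $v$. Initially $U=T=I$ and $\ell=2K$. A round has four steps.
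\begin{enumerate}
\item[(i)] Decrease $\ell$ by an integer $j\geq0$, chosen with probability $2^{-j-1}$. Put $\tau=2^\ell/K$ and $\sigma=\max\{\tau,\tau^{1/4}\}$.
\item[(ii)] In the first round, and whenever $j>0$, draw a new $v\sim N(w_T,\sigma^2\,\mathrm{Id})$.
\item[(iii)] Draw $i\in U$ with probability proportional to
$$\omega_i(v)=\alpha^T_i\,\big(1+\sigma+|\ip{w_T-v}{a_i}|\big)\exp\big(-\ip{v}{a_i}_+/\sigma\big),$$
and delete it from $U$. If the total weight is zero, stop with no output.
\item[(iv)] With probability $\frac12$, delete $i$ from $T$ as well.
\end{enumerate}
The search outputs $I\setminus T$ as soon as this set has $K$ elements.

\emph{The guided search.} Fix a bad set $J$. Let $S=I\setminus J$, $(w^*,\alpha^*)=(w_S,\alpha^S)$ and $H=\{i\in S:\alpha_i^*\geq\frac12\}$, so that $|H|\leq2K$. The guided search makes its four choices differently.
\begin{enumerate}
\item[(i)] It replaces $\ell$ by $\min\{\ell,\lfloor\log_2\max\{1,\|w_T-w^*\|^2\}\rfloor\}$.
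\item[(ii)] When a new $v$ is due, it draws $v\sim N(w^*,\sigma^2\,\mathrm{Id})$.
\item[(iii)] It draws $i$ from $U\cap(J\cup H)$ with probability proportional to $\omega_i(w^*)$.
\item[(iv)] It deletes $i$ from $T$ exactly when $i\in J$.
\end{enumerate}
While it runs, $T\supset S$ and $T\setminus S=U\cap J\neq\emptyset$. Since $\|w_T-w^*\|^2\leq4K^2\leq2^{2K}$, after step (i) we have
\begin{equation}\label{levels}
1\leq2^\ell\leq\max\{1,\|w_T-w^*\|^2\},\qquad\hbox{and } \|w_T-w^*\|^2<2^{\ell+1}\hbox{ if a new $v$ is due}.
\end{equation}

\emph{The weights favour $J$.} Fix a round of the guided search, and use the notation of \eqref{identity}. Since $r_i^*\leq0$ on $J$,
$$\Omega:=\sum_{i\in U\cap J}\omega_i(w^*)=\sum_{i\in T\setminus S}\alpha_i(1+\sigma+|G_i|)$$
is at least the left side of \eqref{identity}. Moreover $\Omega\geq1$. Indeed, for $i\in T\setminus S$ either $r_i<1$, and then $\alpha_i\geq1$, or $\|w_T-w^*\|\geq G_i\geq1$. Therefore $\Omega\geq2^\ell$ by \eqref{levels}. In particular the guided search is well defined, and it outputs $J$ after at most $3K$ rounds.

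Let $i\in S\setminus H$. Then $r_i^*\geq1$ by \eqref{threshold}, and $g(r_i^*)\leq\alpha_i^*<g(0)/2$. If $r_i>Lr_i^*$, regularity gives $\alpha_i\leq g(Lr_i^*)\leq\alpha_i^*/2$. If $r_i<0$, then $\alpha_i\geq1>2\alpha_i^*$. In both cases $\alpha_i|G_i|\leq2(\alpha_i^*-\alpha_i)G_i$. In the remaining case $|G_i|\leq Lr_i^*$. Hence
$$\omega_i(w^*)\leq2(\alpha_i^*-\alpha_i)G_i+\alpha_i(1+\sigma+Lr_i^*)e^{-r_i^*/\sigma}.$$
We have $e^{-t}\leq\min\{1,1/t,24/t^4\}$ for $t>0$. Treating $\sigma\geq1$ and $\sigma\leq1$ separately, we find for $r\geq1$ that
$$(1+\sigma+Lr)e^{-r/\sigma}\leq72L\min\{\sigma,\sigma^4\}=72L\,2^\ell/K.$$
Summing over $i$, and using \eqref{identity} and $\sum_i\alpha_i\leq K$, we obtain
\begin{equation}\label{false}
\sum_{i\in S\setminus H}\omega_i(w^*)\leq2\Omega+72L\,2^\ell\leq74L\,\Omega.
\end{equation}

\emph{Relative entropy.} Let $D$ be the relative entropy of the law of the whole guided run with respect to that of the blind run. It is the expectation, under the guided search, of the sum of the log-likelihood ratios of all the steps.

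There are at most $3K$ rounds, and $\ell$ decreases by at most $2K$ in total. So steps (i) and (iv) contribute at most $8K\log2\leq6K$.

By \eqref{levels}, a draw in step (ii) contributes
$$\frac{\|w_T-w^*\|^2}{2\sigma^2}\leq\frac{K\tau}{\sigma^2}=K\min\{\tau^{-1},\tau^{1/2}\}.$$
There is at most one draw for each $\ell$, so these terms add up to at most $6K$.

For step (iii), note that the indices chosen by the guided search do not depend on its Gaussian draws. Given all the indices, $v=w^*+\sigma\xi$ with $\xi$ standard Gaussian. Put $Z_j=|\ip{\xi}{a_j}|$, so that $\EE Z_j\leq1$ and $\EE e^{2Z_j}\leq2e^2$. The definition of the weights shows that
$$e^{-2Z_j}\omega_j(w^*)\leq\omega_j(v)\leq e^{2Z_j}\omega_j(w^*).$$
The log-likelihood ratio of the chosen index $i$ is thus at most
$$2Z_i+\log\frac{\sum_{j\in U}\omega_j(w^*)e^{2Z_j}}{\sum_{j\in U\cap(J\cup H)}\omega_j(w^*)}.$$
By Jensen's inequality and \eqref{false}, its expectation is at most $2+\log(2e^2\cdot75L)=4+\log(150L)$.

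Altogether $D\leq12K+3K(4+\log(150L))=K\log A$. The guided search outputs $J$ with probability one. By Jensen's inequality, the blind search does so with probability at least $e^{-D}\geq A^{-K}$.
\end{proof}

For the lower bounds we specify the law of a vector $a$, and take $(x,y)=(ya,y)$ with an independent uniform sign $y$. An atom $a$ then contributes all of its mass to $\cR(w)$ if $\ip{w}{a}<0$, and half of it if $\ip{w}{a}=0$. We denote orthonormal vectors by $e_1,e_2,\dots$.

\begin{lem}\label{hard}
Let $\gamma\leq\frac13$ and $d\geq2$.

(1) For $0<\delta\leq\frac12$ there is $P\in\mathcal P_\gamma$ such that, with probability at least $\delta$, all machines \eqref{machine} have error at least $\frac14\min\{1,\log(1/\delta)/m\}$.

(2) Let $2\gamma\leq\beta\leq1$, and let $1\leq k\leq\min\{m,d-2\}$ be an integer. There is $P\in\mathcal P_\gamma$ such that, with probability at least $\frac12$, all machines \eqref{machine} with $\kappa_\beta>20k$ have error at least $k/(8m)$.
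\end{lem}
\begin{proof}
(1) Give $e_2$ the mass $\varepsilon=\frac12\min\{1,\log(1/\delta)/m\}$, and give the rest to $e_1$. With probability $(1-\varepsilon)^m\geq e^{-2\varepsilon m}\geq\delta$ the atom $e_2$ is not sampled. Then $\ip{w}{e_2}=0$ by \eqref{kkt}.

(2) Give the mass $1/(4m)$ to each of the $k$ light atoms
$$-\gamma e_1+2\gamma e_2+\tfrac12e_{j+2},\qquad j=1,\dots,k,$$
and give the rest to the heavy atom $\beta e_1$. All atoms lie in $X$, and have margin at least $\gamma$ for $u=\frac12e_1+\frac{\sqrt3}2e_2$. Let $N$ be the number of light observations. By Markov's inequality, $N\leq k/2$ with probability at least $\frac12$. Fix such a sample and a normalized machine with $\kappa_\beta>20k$.

Let $A_0$ and $A_1$ be the sums of the $\alpha_i$ over the heavy and the light observations, respectively. Every unsampled light atom has the margin
$$r=5\gamma^2A_1-\beta\gamma A_0.$$
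There are at least $k/2$ such atoms, so it suffices to show that $r<0$.

Suppose that $r\geq0$. A light observation then has margin at least $\alpha_i/4$, so \eqref{threshold} forces $\alpha_i\leq4$. Hence
$$\beta^2A_0\leq5\beta\gamma A_1\leq20\beta\gamma N\leq10\beta\gamma k.$$
The $N_0\geq m/2$ heavy observations have the margin $r_0=\beta^2A_0-\beta\gamma A_1\leq\beta^2A_0$, and $A_0/N_0\in-\partial V(r_0)$. If $\beta^2A_0<\rho(N_0\beta^2)$, monotonicity of $\partial V$ would give $A_0/N_0\geq\rho(N_0\beta^2)/(N_0\beta^2)$, which is the opposite inequality. Therefore
$$\tfrac12\rho(m\beta^2)\leq\rho(N_0\beta^2)\leq\beta^2A_0\leq10\beta\gamma k.$$
This says that $\kappa_\beta\leq20k$, a contradiction.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
(1) Normalize the problem. Take a sample $T$ of size $m+1$ and let $S=T\setminus\{i\}$. By \eqref{identity}, $G_i\leq\|w-w^*\|\leq\alpha_i$. If $r_i^*\leq0$, then $r_i\leq\alpha_i$, which implies $\alpha_i\geq1$ by \eqref{threshold}. By Lemma \ref{mass} and the monotonicity of $\kappa/m$, this happens for at most a fraction $2\kappa/m$ of the indices. Exchangeability gives $\EE\,\cR(w_{\bz,C})\leq2\kappa/m$.

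Now let $V$ be $L$-regular, and put $K=\lceil4\kappa+\log(1/\delta)\rceil\leq5(\kappa+\log(1/\delta))$. If $K>m$, then \eqref{upper} is trivial. Otherwise draw $m+K\leq2m$ observations. By Lemma \ref{mass}, the multipliers of every subsample add up to at most $4\kappa\leq K$. The moment $\EE\,\cR(w_{\bz,C})^K$ is at most the probability that the last $K$ indices form a bad set. Exchangeability and Lemma \ref{count} yield
$$\EE\,\cR(w_{\bz,C})^K\leq A^K\binom{m+K}K^{-1}\leq\Big(\frac{AK}m\Big)^K.$$
By Markov's inequality, $\cR(w_{\bz,C})>eAK/m$ with probability at most $e^{-K}\leq\delta$. This proves \eqref{upper} with $c_L=5eA$.

(2) If $\kappa\leq100\log(1/\delta)$, use Lemma \ref{hard}(1). Otherwise $k=\min\{m,\lfloor\kappa/50\rfloor\}$ is at least $1$. Take a maximizer $\beta$ in \eqref{kappa} and replace it by $\max\{\beta,2\gamma\}$. Since $\rho$ is nondecreasing, we still have $\kappa_\beta\geq\kappa/2>20k$. Lemma \ref{hard}(2) now gives \eqref{lower}.
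\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
(1) Choose $s_j$ with $\rho(j^2s_j)\leq(1+1/j)\rho(s_j)$, and let $C_j=js_j$. The normalized functions $\rho_j(s)=\rho(C_js)/\rho(C_j)$ satisfy $|\rho_j-1|\leq1/j$ on $[1/j,j]$. Hence $\kappa\to\gamma^{-2}$.

Fix a separable sample. By Lemma \ref{mass}, the normalized solutions and their multipliers are bounded in $j$. Let $(w,\alpha)$ be a limit point. If $\ip{w}{a_i}<1$, then along the subsequence the $i$th margin is eventually below $\rho_j(1/j)$. The $i$th multiplier is then at least $j\rho_j(1/j)\to\infty$, which is impossible. If $\ip{w}{a_i}>1$, the $i$th multiplier is eventually at most $\rho_j(j)/j\to0$. So $(w,\alpha)$ satisfies the optimality conditions of the hard-margin SVM, which determine $w$.

(2) If $V$ does not pile, there are $M>1$ and $\theta\in(0,1]$ with $\rho(Ms)\geq M^\theta\rho(s)$ for all $s$. Iterating, we find $c_0\in(0,1]$ such that
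\begin{equation}\label{growth}
\rho(ns)\geq c_0\,n^\theta\rho(s)\qquad\hbox{for all } n\geq1 \hbox{ and } s>0.
\end{equation}
For $V_q$ we have $\rho(s)=(qs)^{1/(q+2)}$. For a LUM loss with $p,q<\infty$, $g(t)$ is comparable to $(1+t)^{-q-1}$ on $[0,\infty)$. The equation $\rho=sg(\rho)$ then shows that $\rho(s)$ is comparable to $\min\{s,s^{1/(q+2)}\}$. In both cases \eqref{growth} holds with $\theta=1/(q+2)$, and the loss does not pile.

Let $n=m\gamma^2$ and $k=\lfloor c_0n^\theta/(50\gamma^2)\rfloor\leq m$. By \eqref{growth}, $\kappa_{2\gamma}\geq c_0n^\theta/(2\gamma^2)>20k$ for every $C$. Apply Lemma \ref{hard}(2) if $k\geq1$, and Lemma \ref{hard}(1) with $\delta=\frac12$ if $k=0$. Either way, \eqref{oracle} holds with $c_V=c_0/800$.
\end{proof}

For Theorem \ref{thm3} we use the fact that DWD, unlike the hard-margin SVM, responds to the number of copies of each observation. These numbers can steer the solution down a decision tree, so that it violates many unsampled constraints at once. We first do this for a model problem in the plane.

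A \emph{barrier} is a function $\phi(t,s)=c\,V_q(s-l(t))$ on $\RR^2$, with $c>0$ and $l$ affine. It is \emph{violated} at $(t,s)$ if $s<l(t)$. A \emph{tree} $\mathcal T$ is a finite nonempty set of finite sequences of nonnegative integers, closed under taking prefixes. Counts $N:\mathcal T\to\{0,\dots,m\}$ define a walk, which starts at the empty sequence and moves from a node $\nu$ that is not a leaf to the sequence $(\nu,N_\nu)$. We call $N$ \emph{good} if the walk stays in $\mathcal T$ and ends at a leaf with a positive count. The nodes on the walk with count zero are called \emph{missed}. We use the convention $0\cdot\infty=0$.

\begin{lem}\label{tree}
For every tree $\mathcal T$ and every $b>0$ there are barriers $(\phi_\nu)_{\nu\in\mathcal T}$ such that, for every good $N$, the function
$$F_N(t,s)=s+bt^2+\sum_\nu N_\nu\phi_\nu(t,s)$$
has a minimizer at which the barriers of all missed nodes are violated.
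\end{lem}
\begin{proof}
For good $N$ at least one barrier is present, so $F_N$ is smooth and strictly convex on its open domain. Any local minimizer is therefore its unique minimizer. We also use the following standard fact.
\begin{itemize}
\item[$(*)$] If continuous functions converge uniformly near a strict local minimizer of their limit, then they have local minimizers converging to it.
\end{itemize}
We argue by induction on the height of $\mathcal T$, for all $b$ at once. For a single node take $\phi=V_q(s)$. No node is missed in this case.

Otherwise, give the root the barrier $\phi_\emptyset=V_q(s+Mt-1)$, with $M\geq1$ to be chosen. For each child $(k)$ of the root let
$$\Gamma_k(t,s)=s+bt^2+k\,\phi_\emptyset(t,s).$$
Put $t_0=0$. For $k\geq1$, let $t_k$ minimize $\Gamma_k(t,t^2)$ over $t>0$. The minimum exists, because this function tends to infinity at both ends of the half-line on which it is finite. Comparison with $t=1$ gives $t_k^2\leq1+k$, and stationarity gives
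$$2(1+b)t_k=kq\,(t_k^2+Mt_k-1)^{-q-1}(2t_k+M).$$
This equation determines $k$ from $t_k$, so the $t_k$ are distinct. It also shows that
$$\mu_k:=\partial_s\Gamma_k(t_k,t_k^2)=1-\frac{2(1+b)t_k}{2t_k+M},$$
a formula that holds for $k=0$ as well. Fix $M$ so large that all $\mu_k$ are positive.

For $\varepsilon>0$ introduce coordinates $(\tilde t,\tilde s)$ at the point $(t_k,t_k^2)$ by
$$t=t_k+\varepsilon\tilde t,\qquad s=2t_kt-t_k^2+\varepsilon^2\tilde s.$$
At that point the derivative of $\Gamma_k$ along $(1,2t_k)$ vanishes, and its second derivative along $(1,2t_k)$ is at least $2b$. Hence, for some $b_k>0$ and uniformly on bounded sets of $(\tilde t,\tilde s)$,
\begin{equation}\label{taylor}
\Gamma_k=\Gamma_k(t_k,t_k^2)+\mu_k\varepsilon^2(\tilde s+b_k\tilde t^{\,2})+O(\varepsilon^3).
\end{equation}
Apply the induction hypothesis with $b_k$ to the subtree rooted at $(k)$. It provides barriers $\tilde\phi_\nu=c_\nu V_q(\tilde s-l_\nu(\tilde t))$ that do not depend on $\varepsilon$. For the nodes of this subtree define the barriers
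$$\phi_\nu(t,s)=\mu_k\varepsilon^2\tilde\phi_\nu(\tilde t,\tilde s)
=\mu_kc_\nu\,\varepsilon^{2+2q}\,V_q\Big(s-2t_kt+t_k^2-\varepsilon^2l_\nu\Big(\frac{t-t_k}\varepsilon\Big)\Big).$$
Within distance $O(\varepsilon)$ of $(t_j,t_j^2)$, where $j\neq k$, the last argument of $V_q$ tends to $(t_j-t_k)^2>0$ as $\varepsilon\to0$. So $\phi_\nu=O(\varepsilon^{2+2q})$ there.

Let $N$ be good, with $N_\emptyset=k$. Its restriction to the subtree at $(k)$ is good. Let $\tilde F_N$ be the corresponding function of $(\tilde t,\tilde s)$. By \eqref{taylor} and the last estimate,
$$\frac{F_N-\Gamma_k(t_k,t_k^2)}{\mu_k\varepsilon^2}=\tilde F_N+O(\varepsilon+\varepsilon^{2q})$$
uniformly near the minimizer of $\tilde F_N$. By $(*)$, for small $\varepsilon$ the function $F_N$ has a minimizer, and in the coordinates $(\tilde t,\tilde s)$ it converges to that of $\tilde F_N$. So for small $\varepsilon$ it violates the barriers of the missed nodes of the subtree. If the root is missed, then $k=0$, and the minimizer tends to $(t,s)=(0,0)$, where $\phi_\emptyset$ is violated. There are finitely many $N$, so one $\varepsilon$ serves for all.
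\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
Let $h=\lfloor\log_8(m/d)\rfloor\geq1$. Let $\mathcal T$ consist of the sequences of length at most $2h$ with sum at most $h$. Its leaves are its sequences of length $2h$, and
$$|\mathcal T|=\binom{3h+1}{2h}<2\cdot8^h\leq\frac{2m}d.$$

\emph{Step 1. A block in $\RR^3$.} Take the barriers of Lemma \ref{tree} with $b=\frac12$. Parametrize the plane $w_1=1$ by $w=(1,\varepsilon t,1+\varepsilon^2s)$. Every affine function on this plane is the restriction of a linear function. Hence there are vectors $a_\nu$ such that $\ip{w}{a_\nu}$ is a positive multiple of the argument of $V_q$ in $\phi_\nu$, and
$$V_q(\ip{w}{a_\nu})=\tfrac q2\,\varepsilon^2\phi_\nu(t,s).$$
Add the \emph{anchor} $(1,0,0)$. Each $a_\nu$ has a positive third coordinate, so for large $R$ the vector $(1,0,R)$ has positive margin on all these atoms.

Consider a sample that contains the anchor once and each $a_\nu$ exactly $N_\nu$ times, with $N$ good. Let $\Lambda(w)$ be its total $V_q$-loss. On the plane, uniformly near the minimizer of $F_N$,
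\begin{align*}
\|w\|^q\Lambda(w)&=\big(2+\varepsilon^2(t^2+2s)+\varepsilon^4s^2\big)^{q/2}\Big(1+\frac q2\varepsilon^2\sum_\nu N_\nu\phi_\nu\Big)\\
&=2^{q/2}\Big(1+\frac q2\varepsilon^2F_N+O(\varepsilon^4)\Big).
\end{align*}
By $(*)$, for small $\varepsilon$ this function has a local minimizer $w$ on the plane with $\ip{w}{a_\nu}<0$ for every missed $\nu$. The function $\|w\|^q\Lambda(w)$ is homogeneous of degree zero, so its full gradient vanishes at $w$. Thus $\nabla\Lambda(w)=-\lambda w$ for some $\lambda>0$. It follows that $\lambda^{1/(q+2)}w$ is the minimizer of the convex function $\frac12\|\cdot\|^2+\Lambda$. So the machine with loss $V_q$, whose direction does not depend on $C$, misclassifies every missed atom. Fix one $\varepsilon$ that works for all good $N$, and scale all the atoms into the unit ball by a common factor. This does not change the direction either.

A LUM loss satisfies $t^qV(t)\to c'>0$ as $t\to\infty$. Substitute $w=Rv$, with $R^{q+2}=Cc'$, in the objective of \eqref{machine}, and divide by $R^2$. As $C\to\infty$, the result converges to $\frac12\|v\|^2+\Lambda(v)$ uniformly near the minimizer of this limit. By $(*)$ and convexity, there is $C_0$ such that the LUM also misclassifies every missed atom, for all good $N$ and all $C\geq C_0$.

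\emph{Step 2. The distribution.} Place $B=\lfloor(d-2)/3\rfloor\geq d/7$ copies of the block in orthogonal subspaces, and give each of their atoms the mass $1/(8m)$. This uses a total mass of at most $\frac1{12}$. Divide the rest equally between
$$a'=\zeta e\qquad\hbox{and}\qquad a''=\frac\zeta{4m}(e'-e),$$
where $e,e'$ are orthonormal and orthogonal to the blocks, and $\zeta\in(0,1]$ will be chosen below. The distribution is separable. The problem \eqref{machine} splits into separate problems on the blocks and on the span of $e,e'$.

Call a block \emph{successful} if its anchor is sampled exactly once and its counts are good. The first event has probability $\frac18(1-\frac1{8m})^{m-1}\geq\frac1{10}$. Given this event, reveal the counts along the walk one at a time, stopping if the walk leaves $\mathcal T$. Each new count is conditionally binomial, with at most $m$ trials and a success probability between $\frac1{8m}$ and $\frac1{4m}$. The expected sum of the counts at the at most $2h$ interior nodes visited is therefore at most $h/2$. So the walk reaches a leaf with probability at least $\frac12$. At that moment at least $m-h-1\geq m/2$ trials remain, and the leaf has a positive count with probability at least $1-e^{-1/16}\geq\frac1{17}$. Hence the number $B'$ of successful blocks satisfies $\EE B'\geq B/340$.

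In a successful block the $2h$ interior counts on the walk add up to at most $h$, so at least $h$ nodes are missed. By Step 1,
\begin{equation}\label{blocks}
\cR(w_{\bz,C})\geq\frac{B'h}{8m}
\end{equation}
for the loss $V_q$ with any $C$, and for a LUM loss with any $C\geq C_0$. Note that the right side is at most $\frac1{12}$.

\emph{Step 3. Small costs.} Let $V$ be a LUM loss and $C\leq C_0$. Comparison with $w=0$ gives $\|w_{\bz,C}\|^2\leq2C_0m$. The function $g$ is continuous, with $g\leq g(0)=1$. Choose $\zeta$ so small that $g(\zeta\sqrt{2C_0m})>\frac12$. Let $A'$ and $A''$ be the sums of the multipliers in \eqref{kkt} over the copies of $a'$ and $a''$. If $a'$ is sampled, then $A'>C/2$ and $A''\leq Cm$, so
$$\ip{w_{\bz,C}}{a''}=\zeta^2\Big(\frac{A''}{8m^2}-\frac{A'}{4m}\Big)<0.$$
If $a'$ is not sampled, then $\ip{w_{\bz,C}}{a'}\leq0$. In both cases the error is at least $\frac{11}{48}>\frac1{12}$. Thus \eqref{blocks} holds for all $C>0$, and
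$$\EE\,\inf_{C>0}\cR(w_{\bz,C})\geq\frac{Bh}{2720\,m}.$$
Since $B\geq d/7$ and $h\geq\frac12\log_8(m/d)$, the theorem follows.
\end{proof}

\section{Conclusion}
For the hard-margin SVM, the bound of order $1/(m\gamma^2)$ in expectation goes back to Vapnik and Chervonenkis \cite{VC}, and its high-probability form was given by Hanneke and Kontorovich \cite{HK21}. For general losses, the closest work known to us is that of Schliserman and Koren \cite{SK}, who found tight bounds for the surrogate risk of gradient descent on separable data. For the tail $t^{-q}$ their rate is $(m\gamma^2)^{-q/(q+2)}$, and a linear comparison theorem \cite{FX,WZ} passes it on to the misclassification error. For the DWD loss this route gives the exponent $\frac13$, whereas the true exponent for \eqref{machine} is $\frac23$.

Rosset, Zhu and Hastie \cite{RZH} gave a condition under which the regularization path converges to the SVM direction. Ji, Dud\'{\i}k, Schapire and Telgarsky \cite{JDST} showed that polynomial tails can produce a poor margin on the training sample. Theorem \ref{thm2} turns this distinction into a necessary and sufficient condition for optimal test error. In fixed dimension, it is known that a badly chosen consistent rule can lose a logarithm \cite{AO}; see \cite{KL} for uniform convergence over consistent halfspaces. Theorem \ref{thm3} shows that the unique solution of a standard convex program loses it too.

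Our bound in expectation uses the leave-one-out inequality of \cite{JH,Z}. The passage from moments to a count of violated sets is familiar from random sampling in geometry \cite{CS} and from stable compression \cite{Zh}. Paying for a Gaussian perturbation by relative entropy is the idea behind PAC-Bayesian margin bounds \cite{LS}. The new ingredients are the quantity $\kappa$, the adaptive search of Lemma \ref{count}, and the constructions of Lemmas \ref{hard} and \ref{tree}.

All our results are worst-case statements, for separable data and machines without an unpenalized intercept, and we have not tried to optimize the constants. They leave room for DWD to outperform the SVM on particular models, such as those studied in \cite{MTA,HY}. We do not know whether regularity is needed for \eqref{upper}.

\begin{thebibliography}{99}
\bibitem{AO} P. Auer and R. Ortner, A new PAC bound for intersection-closed concept classes, \emph{Mach. Learn.} 66 (2007), 151--163.
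\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, Learnability and the Vapnik--Chervonenkis dimension, \emph{J. ACM} 36 (1989), 929--965.
\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, Proper learning, Helly number, and an optimal SVM bound, \emph{COLT}, 2020.
\bibitem{CS} K. L. Clarkson and P. W. Shor, Applications of random sampling in computational geometry, II, \emph{Discrete Comput. Geom.} 4 (1989), 387--421.
\bibitem{FX} J. Fan and D. H. Xiang, Comparison theorems on large-margin learning, arXiv:1908.04470.
\bibitem{HK19} S. Hanneke and A. Kontorovich, Optimality of SVM: novel proofs and tighter bounds, \emph{Theoret. Comput. Sci.} 796 (2019), 99--113.
\bibitem{HK21} S. Hanneke and A. Kontorovich, Stable sample compression schemes: new applications and an optimal SVM margin bound, \emph{ALT}, 2021, arXiv:2011.04586.
\bibitem{HY} H. Huang and Q. Yang, Large dimensional analysis of general margin based classification methods, arXiv:1901.08057.
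\bibitem{JH} T. Jaakkola and D. Haussler, Probabilistic kernel regression models, \emph{AISTATS}, 1999.
\bibitem{JDST} Z. Ji, M. Dud\'{\i}k, R. E. Schapire and M. Telgarsky, Gradient descent follows the regularization path for general losses, \emph{COLT}, 2020.
\bibitem{KL} A. Kontorovich and K. G. Larsen, A fine-grained understanding of uniform convergence for halfspaces, arXiv:2605.06004.
\bibitem{LS} J. Langford and J. Shawe-Taylor, PAC-Bayes and margins, \emph{NIPS}, 2002.
\bibitem{LZW} Y. Liu, H. H. Zhang and Y. Wu, Hard or soft classification? Large-margin unified machines, \emph{J. Amer. Statist. Assoc.} 106 (2011), 166--177.
\bibitem{MTA} J. S. Marron, M. J. Todd and J. Ahn, Distance-weighted discrimination, \emph{J. Amer. Statist. Assoc.} 102 (2007), 1267--1271.
\bibitem{RZH} S. Rosset, J. Zhu and T. Hastie, Margin maximizing loss functions, \emph{NIPS}, 2003.
\bibitem{SK} M. Schliserman and T. Koren, Tight risk bounds for gradient descent on separable data, \emph{NeurIPS}, 2023.
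\bibitem{VC} V. Vapnik and A. Chervonenkis, \emph{Theory of Pattern Recognition}, Nauka, Moscow, 1974.
\bibitem{WZ} B. Wang and H. Zou, Another look at distance-weighted discrimination, \emph{J. R. Stat. Soc. Ser. B} 80 (2018), 177--198.
\bibitem{Z} T. Zhang, Leave-one-out bounds for kernel methods, \emph{Neural Comput.} 15 (2003), 1397--1437.
\bibitem{Zh} N. Zhivotovskiy, Optimal learning via local entropies and sample compression, \emph{COLT}, 2017, arXiv:1706.01124.
\end{thebibliography}

\end{document}
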